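# On the complexity of Schrödinger potentials in a curved low-dimensional data model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patarusau, Puchkin and Yakovlev showed that, for noisy data on a $d$-dimensional linear subspace, the Schrödinger potential can be approximated to accuracy $\varepsilon$ by a ReLU network of size polylogarithmic in $1/\varepsilon$. They proposed nonlinear supports and unions of affine spaces as the next cases. We show that the polylogarithmic bound extends to neither case, unless all functions in #P have polynomial-size circuits. For analytically bent subspaces we find what replaces it. At every fixed time horizon, size $\exp\{O(\log^{d/(d+1)}(1/\varepsilon))\}$ suffices in any ambient dimension. Under the non-uniform exponential time hypothesis, the exponent $d/(d+1)$ is optimal, however small the bending. The target log-density retains networks of polylogarithmic size, so the cost comes from the bridge itself.

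## 1 Introduction

A Schrödinger bridge turns Gaussian noise into data by adding a drift to a reference diffusion. The drift is determined by one function, the right Schrödinger potential. Methods that learn this function represent its logarithm by a neural network, and it matters how large the network must be.

Patarusau, Puchkin and Yakovlev (2026), cited below as [PPY], answered this question for targets that lie on a linear subspace up to Gaussian noise. The log-potential then splits into an explicit quadratic term and a function of $d$ variables, and polylogarithmically many weights suffice. We study how far this result can be pushed when the support is no longer flat, as suggested in their Section 4.

**Related work.** For diffusion models, score approximation adapts to nonlinear low-dimensional supports (Yakovlev and Puchkin, 2025; Zhang et al., 2026; Mu et al., 2026). Mixtures on several affine spaces were studied by Chakraborty and Nguyen (2026). Derivative bounds for Schrödinger potentials appear in Genevay et al. (2019), Mena and Niles-Weed (2019) and [PPY].

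The closest hardness result we know is due to Taşkesen et al. (2023), who proved that unregularized semi-discrete transport is #P-hard. Hardness of solving a transport problem does not bound network size, because a network may depend on the marginals in an arbitrary way. We need a short fixed list of targets whose potentials answer all instances of a hard problem. The link between network size and Boolean circuit size is well known; see Vardi et al. (2021).

**Curvature and the effective dimension.** The target density is an integral over the $d$-dimensional support, whether or not the support is curved. The potential depends on a nonlinear equation in the linear span of the support. An analytic $d$-dimensional surface can reach $k$ orthogonal directions with amplitude about $\exp(-k^{1/d})$. An interaction of all these directions then has size about $\exp(-k^{1+1/d})$. We show that this interaction can encode a counting problem of size $k$, which explains the exponent $d/(d+1)$.

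**Contributions.**

- We prove that the log-potential is holomorphic in a tube over the polar set of the support, at every horizon (Lemma 3.2). This gives a dimension-free upper bound on the network size (Theorem 3.3).
- We prove a conditional lower bound that matches the logarithm of this size up to powers of $\log\log(1/\varepsilon)$, jointly in the accuracy and the horizon (Theorem 3.5).
- For a union of $K$ affine spaces, we show that the size can be nearly exponential in $K$ (Theorem 4.1).

**Notation.** We put $\ell=\log(1/\varepsilon)$. The standard Gaussian density is $\phi$, and $\xi\sim\phi$. We write $\langle y,z\rangle=\sum y_iz_i$ also for complex vectors. Constants $c,C>0$ and those hidden in $\lesssim$ depend only on the parameters $b,\gamma,T_0,d,\kappa,\sigma_1,\sigma_2$ introduced below, and never on $D$, $T$ or $\varepsilon$. The accuracy $\varepsilon$ is always below a threshold depending on the same parameters.

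**Paper structure.** Section 2 sets up the problem and Section 3 states the results. Section 4 treats unions of affine spaces. Section 5 describes the hard targets. All proofs are in the appendices.

## 2 Problem setup

As in [PPY], the reference process in $\mathbb R^D$ is $dX_t=-bX_t\,dt+\sqrt\gamma\,dW_t$ with $X_0\sim\phi$. The horizon is any $T\ge T_0>0$. The transition density $\mathsf q_T(\cdot\mid x)$ is that of $\mathcal N(e^{-bT}x,\gamma\sigma_T^2I_D)$, where $\sigma_T^2=(1-e^{-2bT})/(2b)$. A log-potential $\psi$ defines the endpoint coupling
$$\pi^\psi(x,y)=\frac{\phi(x)\,\mathsf q_T(y\mid x)\,e^{\psi(y)}}{\int \mathsf q_T(y'\mid x)\,e^{\psi(y')}\,dy'},$$
provided the denominator is finite for all $x$. Denote its second marginal by $\mathsf p_T^\psi$. The Schrödinger log-potential $\psi^*$ of a target $\mathsf p_T$ solves $\mathsf p_T^{\psi^*}=\mathsf p_T$ and is unique up to an additive constant (Léonard, 2014).

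We consider approximations
$$\psi(y)=\varphi(V^\top y)-y^\top Qy,\tag{1}$$
where $\varphi$ is a ReLU network and $V$ has any number of orthonormal columns. We say that $\psi$ has *complexity at most $S$* if the depth, the width and the number of non-zero weights of $\varphi$ are at most $S$, and all weights and entries of $Q$ are at most $e^S$ in absolute value. The approximations of [PPY, Theorem 3.4] have the form (1). As in that theorem, the entries of $V$ and $Q$ are not counted.

Our targets are laws of $\sigma(\zeta+\xi)$, with $\zeta$ bounded and independent of $\xi$. It is convenient to remove the Gaussian part. Define $\rho\in(0,1)$ and the *reduced log-potential* $w$ by
$$\frac{\rho}{1-\rho^2}=\frac{\sigma e^{-bT}}{\gamma\sigma_T^2}=:\lambda,\qquad \psi(\sigma y)=w(y)-\frac12\Big(\frac1{1-\rho^2}-\frac{\sigma^2}{\gamma\sigma_T^2}\Big)\|y\|^2.\tag{2}$$
Put
$$Pf(x)=\mathbb Ef\big(\rho x+\sqrt{1-\rho^2}\,\xi\big),\qquad \Phi f=\log Pe^f,\qquad F(y)=\mathbb E\,e^{\langle\zeta,y\rangle-\langle\zeta,\zeta\rangle/2}.$$
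After the terminal point is divided by $\sigma$, its conditional law given $x$ is $\mathcal N(\rho x,(1-\rho^2)I_D)$ tilted by $e^w$. Its density is $e^wP(1/Pe^w)\,\phi$, and the target density is $F\phi$. The Schrödinger system therefore reads
$$w=\log F-\Phi(-\Phi w).\tag{3}$$

We address two questions.

> **Q1.** *What complexity is needed for $\mathrm{KL}(\mathsf p_T,\mathsf p_T^\psi)\le\varepsilon$ when the subspace is bent?*
>
> **Q2.** *How long must the horizon be for polylogarithmic complexity to return?*

## 3 Main results

Fix $d\ge1$, $\kappa>0$ and $0<\sigma_1<\sigma_2<1$.

**Assumption 3.1.** The target is the law of
$$Y=GZ+h(Z)+\sigma\xi .$$
Here $\sigma\in[\sigma_1,\sigma_2]$, the matrix $G\in\mathbb R^{D\times d}$ has orthonormal columns, and $Z\in[-1,1]^d$ is centered and independent of $\xi$. The map $h$ is holomorphic on $\{z\in\mathbb C^d:\|z\|_\infty<4\}$, real on real points, and satisfies $G^\top h=0$ and $\|h\|\le\kappa$.

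With $h=0$ this is the model of [PPY] with a bounded latent vector. The bending $\kappa$ may be arbitrarily small. By (2), we have $\rho\le\bar\rho$ for a constant $\bar\rho<1$, and $\rho\asymp e^{-bT}$. As $\sigma$ varies, $\rho$ runs over an interval of length $\asymp e^{-bT}$.

Let $\mathsf S(\varepsilon,T)$ be the least $S$ such that, for every $D$ and every target satisfying Assumption 3.1, some $\psi$ of complexity at most $S$ has $\mathrm{KL}(\mathsf p_T,\mathsf p_T^\psi)\le\varepsilon$.

The following regularity statement takes the place of the exact decomposition in [PPY, Lemma 3.3]. Put $|u|_*=\sup_{z\in\operatorname{supp}\zeta}|\langle z,u\rangle|$. Let $\mathcal W(a)$ be the class of holomorphic functions $f$ on the tube $\{y+\mathrm iu:a|u|_*<1\}$ such that $|\operatorname{Im}f(y+\mathrm iu)|\le a|u|_*$.

**Lemma 3.2 (holomorphic extension).** *Let $\zeta$ be bounded and $A=(1-\rho^2)^{-1}$. Equation (3) has a solution with*
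$$w\in\mathcal W(A),\qquad \Phi w\in\mathcal W(\rho A),\qquad w-\log F\in\mathcal W(\rho^2A).$$
*Every $f\in\mathcal W(a)$ satisfies, for $j\ge1$ and all $y,e_1,\dots,e_j\in\mathbb R^D$,*
$$|\partial_{e_1}\cdots\partial_{e_j}f(y)|\le(4aj)^j\,|e_1|_*\cdots|e_j|_*.\tag{4}$$

The proof is in Appendix A.1. Unlike [PPY, Lemmata 5.1 and 5.2], the lemma requires a bounded mixing measure. In exchange, it needs neither a long horizon nor a bounded potential, and each derivative costs only the width of the support in its own direction.

**Theorem 3.3.** *For all $T\ge T_0$,*
$$\log\mathsf S(\varepsilon,T)\lesssim \ell^{\frac d{d+1}}\wedge\Big(1+\frac{\ell}{bT}\Big)\log\ell .$$
*The approximation even satisfies $\mathrm{KL}(\pi^{\psi^*},\pi^\psi)\le\varepsilon$. Moreover, up to an additive constant, $\log\mathsf p_T$ is within $\varepsilon$ in $L^2(\mathsf p_T)$ of a function (1) of complexity $\ell^{C}$.*

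The proof is in Appendix A.2. The bound is $\varepsilon^{-o(1)}$ and does not involve $D$, but at a fixed horizon it exceeds every power of $\ell$. We next show that this loss is necessary.

Let $\mathsf C(m)$ be the least size of a Boolean circuit that, given a description of a circuit with at most $m$ inputs and binary gates, outputs its number of satisfying assignments.

**Assumption 3.4.** There is $c_0>0$ such that $\mathsf C(m)\ge2^{c_0m}$ for all large $m$.

This is a non-uniform version of the counting exponential time hypothesis (Dell et al., 2014). By the sparsification lemma (Impagliazzo et al., 2001), it holds if 3-SAT on $m$ variables needs circuits of size $2^{\Omega(m)}$. Constants in conditional statements may depend on this assumption.

**Theorem 3.5.** *Let $T\ge T_0$ and $\Lambda=\ell^{d/(d+1)}\wedge\ell/(bT)$. Unconditionally,*
$$\mathsf C(m)\le\big(\ell\,\mathsf S(\varepsilon,T)\big)^C\qquad\text{for all } m\le c\Lambda/\log^2\ell .$$
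*Consequently, under Assumption 3.4,*
$$\log\mathsf S(\varepsilon,T)\ge\frac{c\Lambda}{\log^2\ell}-C\log\ell .$$
*The proof uses only targets with $D\lesssim1+\Lambda/\log\ell$.*

The proof is in Appendix A.3. The two theorems answer Q1: under Assumption 3.4, whenever $bT\le\ell^{1/(d+1)}$,
$$\mathsf S(\varepsilon,T)=\exp\Big\{\big(\log(1/\varepsilon)\big)^{\frac d{d+1}+o(1)}\Big\}.$$
In the same range, without Assumption 3.4, a bound polynomial in $D$ and $\ell$ would give polynomial-size circuits for all of #P.

They also answer Q2. Polylogarithmic complexity holds if $bT\gtrsim\ell$, and under Assumption 3.4 it requires $bT\gtrsim\ell/\log^3\ell$. For $bT\ge3\ell$, our construction simply takes $w\approx\log F$ up to a constant. So small networks return only near the horizon at which the second term of (3) can be dropped.

The lower bound persists under the other hypotheses of [PPY, Theorem 3.4]. That theorem assumes that the log-potential, centered under the stationary law of the reference process, is at most $M$, and that $bT\gtrsim M+\log(M+\ell)$. It gives size polynomial in $M+\ell$. Take $\sigma_2^2<\gamma/(2b)$ and $bT=\sqrt\ell$. By (2) and (4), $\psi^*$ is an $O(1)$-Lipschitz function minus $a\|y\|^2$ with $a\asymp1$. Hence our targets have $M\lesssim D=o(bT)$ and meet both conditions. Under Assumption 3.4, they still need complexity $\exp(c\sqrt\ell/\log^2\ell)$.

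## 4 Extensions and future directions

The other extension proposed in [PPY] is a union of $K$ affine spaces. The obstruction appears already for $K$ points. Define $\mathsf S_K(\varepsilon,T)$ as before, for targets $Z+\sigma\xi$ with $\sigma\in[\sigma_1,\sigma_2]$ and $Z$ supported on at most $K$ points of the unit ball.

**Theorem 4.1.** *Under Assumption 3.4, for all $T\ge T_0$,*
$$\log\mathsf S_K(\varepsilon,T)\ge\frac c{\log\ell}\Big(K\wedge\frac{\ell}{bT\log\ell}\Big)-C\log\ell .$$

The proof is in Appendix B. At a fixed horizon, a mixture of at most $\log(1/\varepsilon)$ spherical Gaussians can thus require complexity $\varepsilon^{-c/(\log\log(1/\varepsilon))^2}$.

Our lower bounds concern the representation of the potential and do not bound the sample size. They are worst-case over the class, and the hard targets, including their noise level, depend on $\varepsilon$. It remains open to prescribe the noise level exactly and to remove the powers of $\log\ell$.

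## 5 Proof insights

Theorem 3.3 follows from (4) by a sparse Hermite expansion, in the spirit of Schwab and Zech (2021). For the lower bounds, we hide a counting problem in one Taylor coefficient of the potential. The averaging in $P$ pairs equal coordinates, and we let these pairings follow the edges of a graph.

Let $\Gamma=(\mathcal V,E)$ be a connected loopless multigraph with $k\ge2$ vertices and degrees at most three. A *pattern* $p$ at a vertex $v$ assigns a bit $p_e$ to each edge $e\ni v$. For $x=(x_{v,p})$ with entries in $\{0,1\}$, put
$$\mathcal Z_\Gamma(x)=\sum_{\omega\in\{0,1\}^E}\ \prod_{v\in\mathcal V}x_{v,\omega|_v}.$$
This counts the edge labelings that show an allowed pattern at every vertex.

We use $D\lesssim k$ coordinates:

- $d$ base coordinates;
- two coordinates $\eta_{e,0},\eta_{e,1}$ for each edge;
- one coordinate $x_{v,p}$ for each vertex and pattern;
- $4-\deg v$ dummy coordinates for each vertex.

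The *block* $I(v,p)$ consists of $x_{v,p}$, the dummies of $v$, and $\eta_{e,p_e}$ for $e\ni v$. There are $B\le8k$ blocks, each with five coordinates. Let $y(x)$ be the point with the given $x$-coordinates, dummies equal to one, and all other coordinates zero.

Fix a vertex $v_1$. Put $t_{v_1}=\pm1$ and $t_v=1$ for $v\ne v_1$. For each block $I(v,p)$, take the 16 vectors that vanish outside the block and have entries $\pm1$ with product $t_v$ on it. Call all these vectors $\chi_1,\dots,\chi_K$, where $K=16B$. Let $N=\lceil K^{1/d}\rceil$, and choose distinct points $g_1,\dots,g_K$ with sum zero in a translate of $\{1,\dots,N\}^d$.

The target $\mathsf p^\pm_{s,\tau}$ is the law of $\sigma(\zeta+\xi)$ with $\zeta$ uniform on the points $(\tau g_j,s\chi_j)$. Let $w^\pm_{s,\tau}$ be its solution of (3), normalized to vanish at the origin.

**Lemma 5.1.** *Let $k\le\ell/\log\ell$. There are $\sigma\in[\sigma_1,\sigma_2]$, a real number $\mathsf c$ with $|\mathsf c|\ge\exp(-CkbT\log\ell)$, and functions $\widehat w^\pm_{s,\tau}(y)$ with the following properties.*

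1. *They are holomorphic and bounded by one for $|s|,|\tau|<\ell^{-3}$ and $\|y\|_\infty<\ell$.*
2. *On this domain, $|\widehat w^\pm_{s,\tau}-w^\pm_{s,\tau}|\le\varepsilon$ for real $s,\tau$.*
3. *For every $x$, the coefficient of $s^{5k}$ in $(\widehat w^+_{s,0}-\widehat w^-_{s,0})(y(x))$ equals $\mathsf c\,\mathcal Z_\Gamma(x)$.*

A network only has to produce the right terminal law. The next lemma shows that this forces it to reproduce the potential at most points.

**Lemma 5.2.** *Let $\|\zeta\|\le1$ and $D\le\ell/\log\ell$, and let $w$ be the solution from Lemma 3.2. Suppose that a continuous $\psi$, with reduced log-potential $\widetilde w$, satisfies $\mathrm{KL}(\mathsf p_T,\mathsf p_T^\psi)\le\varepsilon$. Then $\widetilde w-w$ is within $\varepsilon^{1/30}$ of a constant on $[-2,2]^D$, outside a set of Lebesgue measure at most $\varepsilon^{1/30}$.*

We recover the coefficient by interpolation and avoid the exceptional sets by a random shift. Both devices are classical in counting complexity (Valiant, 1979; Lipton, 1991).

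**Lemma 5.3.** *Let $0<s_0\le\ell^{-3}$ and*
$$k\big(\log(1/s_0)+bT\log\ell\big)\le c\ell.\tag{5}$$
*Suppose that every target $\mathsf p^\pm_{s,\tau}$ with $0<s\le s_0$, $\ell^{-5}\le\tau\le\ell^{-3}$ and $\sigma\in[\sigma_1,\sigma_2]$ admits an approximation of complexity at most $S$ and KL error at most $\varepsilon$. Then $\mathcal Z_\Gamma$ has a Boolean circuit of size $(\ell S)^C$.*

The three lemmata are proved in Appendix C.

## A Proofs of the results from Section 3

### A.1 Proof of Lemma 3.2

**Step 1: derivative bounds.** If $g$ is holomorphic with $|\operatorname{Im}g|\le1$ on a disc of radius $r$, then $|g'|\le2/r$ at the center. Hence, for $f\in\mathcal W(a)$ and real $e$,
$$|\partial_ef(y+\mathrm iu)|\le\frac{2a|e|_*}{1-a|u|_*}.\tag{6}$$
By homogeneity it suffices to bound the left-hand side of (4) by $(4aj)^j$ when all $|e_i|_*\le1$. On the half-size tube, (6) gives $|\partial_{e_1}f|\le4a$. Cauchy's inequality with radius $1/(2aj)$ in each of the remaining directions completes the bound.

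**Step 2: an invariant class.** An average of non-zero complex numbers with arguments in $[-\theta,\theta]$, $\theta<1$, is non-zero and has its argument in the same interval. This is a familiar way to exclude zeros of partition functions (Barvinok, 2016). It gives $\log F\in\mathcal W(1)$.

Let $f\in\mathcal W(a)$. By (6), $f$ is Lipschitz on every smaller tube. Thus
$$Pe^f(x+\mathrm iu)=\mathbb E\exp f\big(\rho x+\sqrt{1-\rho^2}\,\xi+\mathrm i\rho u\big)$$
is holomorphic for $\rho a|u|_*<1$, and its argument is at most $\rho a|u|_*$ in absolute value. So $\Phi$ maps $\mathcal W(a)$ into $\mathcal W(\rho a)$. Since $1+\rho^2A=A$, the right-hand side of (3) maps $\mathcal W(A)$ into itself.

**Step 3: a fixed point.** The set $\{f\in\mathcal W(A):f(0)=0\}$ is convex. By (6) and Montel's theorem, it is compact for locally uniform convergence. The right-hand side of (3), minus its value at zero, is a continuous self-map of this set by dominated convergence. The Schauder–Tychonoff theorem gives $w$ that solves (3) up to an additive constant. The constant is zero, because $F\phi$ and $e^wP(1/Pe^w)\phi$ both integrate to one. The other two inclusions follow from Step 2. ∎

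### A.2 Proof of Theorem 3.3

Normalize $w$ by $\mathbb Ew(\xi)=0$. By (4), $w$ and $\log F$ are $O(1)$-Lipschitz. All $L^q$ norms below are taken under $\phi$.

**Step 1: coordinates.** Expand $\zeta(z)=(Gz+h(z))/\sigma=\sum_\beta\zeta_\beta z^\beta$. Cauchy's inequality gives $\|\zeta_\beta\|\lesssim4^{-|\beta|}$. Orthonormalize the $\zeta_\beta$ in order of increasing degree and complete them to a basis $e_1,\dots,e_D$. Then $e_i$ is orthogonal to the first $i-1$ coefficients, so
$$\delta_i:=|e_i|_*\lesssim\exp(-ci^{1/d}).$$
Let $f_\alpha$ be the coefficients of $f\in\mathcal W(a)$ in the orthonormal Hermite basis in these coordinates. By (4) and $\sum\delta_i^2\lesssim1$,
$$\sum_{|\alpha|\ge j}\frac{|\alpha|!}{(|\alpha|-j)!}f_\alpha^2=\sum_{i_1,\dots,i_j}\|\partial_{i_1}\cdots\partial_{i_j}f\|_2^2\le(Caj)^{2j}.\tag{7}$$

**Step 2: a sparse expansion at any horizon.** Apply (7) to $w$ with $j=\lceil3\ell\rceil$. It gives $\sum_{|\alpha|>n}w_\alpha^2\le\varepsilon^6$ for some $n\asymp\ell^2$.

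Choose $i_0\lesssim\log^d\ell$ so that $4An\delta_i\le\exp(-c_1i^{1/d})$ for $i>i_0$. Split $\alpha=(\alpha',\alpha'')$ at $i_0$ and put $\Omega(\alpha'')=\sum_{i>i_0}\alpha_ii^{1/d}$. For $1\le|\alpha''|\le n$, (4) yields
$$\sum_{\alpha'}w^2_{(\alpha',\alpha'')}\le\|\partial^{\alpha''}w\|_2^2\le e^{-2c_1\Omega(\alpha'')}.$$
Comparison of a sum with an integral gives, for $t>0$,
$$\sum_{\alpha''}e^{-t\Omega(\alpha'')}\le\prod_{i\ge1}\big(1-e^{-ti^{1/d}}\big)^{-1}\le\exp(Ct^{-d}).\tag{8}$$
With $t=c_1$, we see that the terms with $|\alpha|\le n$ and $\Omega>C_2\ell$ have total squared norm at most $\varepsilon^6$, if $C_2$ is large. With $t=\ell^{-1/(d+1)}$, we see that the number of remaining terms is at most
$$(n+1)^{i_0}\exp(C_2t\ell+Ct^{-d})\le\exp\big(C\ell^{d/(d+1)}\big).$$
They involve only the first $O(\ell^d)$ coordinates.

**Step 3: the log-density.** The function $\sum_\beta2^{|\beta|}|\langle\zeta_\beta,y\rangle|$ is $O(1)$-Lipschitz with mean $O(1)$. It is therefore at most $\ell$ outside an event of Gaussian probability $e^{-c\ell^2}$. For such $y$, the function
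$$z\mapsto\exp\{\langle\zeta(z),y\rangle-\langle\zeta(z),\zeta(z)\rangle/2\}$$
is $O(e^\ell)$ on the polydisc of radius two, and $F(y)\gtrsim e^{-\ell}$. Its Taylor polynomial of degree $C\ell$ has error at most $\varepsilon^5$ on $[-1,1]^d$.

By Carathéodory's theorem, a law on the cube with $O(\ell^d)$ atoms shares the moments of $Z$ up to this degree. Discard its atoms of weight below $\varepsilon^6$. Then, for all such $y$, $\log F$ is within $O(\varepsilon^3)$ of a log-sum-exp of $O(\ell^d)$ affine functions, each of magnitude $O(\ell)$.

Compute this log-sum-exp by repeated use of $\log(e^a+e^{a'})=a+\log(1+e^{a'-a})$. Errors add, because log-sum-exp is 1-Lipschitz in the maximum norm. The function $\log(1+e^t)$ is holomorphic for $|\operatorname{Im}t|<\pi$. By Bernstein's theorem, a polynomial of degree $O(\ell^2)$ approximates it within $\varepsilon^4$ on $[-C\ell,C\ell]$.

**Step 4: long horizons.** The second bound in the theorem matters only if $bT\ge\ell^{1/(d+1)}$. In that case apply (7) to $f=w-\log F\in\mathcal W(\rho^2A)$ with $j=\lceil3\ell/(bT)\rceil$. Since $CA\rho^2j\le e^{-bT}$, the terms of degree at least $j$ have squared norm at most $\varepsilon^6$. The terms involving a coordinate $i>C\ell^d$ have squared norm at most $\sum_{i>C\ell^d}\|\partial_if\|_2^2\le\varepsilon^6$. At most $\ell^{Cj}$ terms remain. We add them to the approximation of $\log F$ from Step 3.

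**Step 5: networks and the KL bound.** For $R\ge2$, a ReLU network with $O(\log(R/\delta))$ weights, each of magnitude $O(R^2)$, multiplies two numbers in $[-R,R]$ within $\delta$ (Yarotsky, 2017, Proposition 3). Restrict to the event that the coordinates used lie in $[-\ell,\ell]$ and the event of Step 3 holds. There each Hermite term, and the expression from Step 3, can be computed within $e^{-C\ell}$ with complexity $\ell^{O(1)}$. Only $O(\ell^d)$ linear forms of $y$ occur, and we let $V$ span them.

Add the terms and clip the sum to $[-\ell,\ell]$. Call the result $\widetilde w$. The excluded events, and the event $|w|>\ell$, have probability $O(e^{-c\ell^2})$. Hence $\Delta=\widetilde w-w$ satisfies $\|\Delta\|_2\lesssim\varepsilon^3$. Define $\psi$ from $\widetilde w$ by (2). Jensen's inequality under the exact coupling gives
$$\mathrm{KL}(\pi^{\psi^*},\pi^\psi)=-\mathbb E\Delta+\mathbb E\log\mathbb E[e^\Delta\mid X_0]\le\int(e^\Delta-1-\Delta)F\phi\le\int|\Delta|(1+e^{\ell-w})F\phi .$$
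Since $\|F\|_4,\|e^{-w}\|_4\lesssim1$, this is $O(\varepsilon^2)\le\varepsilon$.

Finally, the clipped network from Step 3 alone approximates $\log F$ within $O(\varepsilon^3)$ in $L^4$, and hence in $L^2(F\phi)$. This proves the claim about $\log\mathsf p_T$. ∎

### A.3 Proof of Theorem 3.5

**Step 1: a universal graph.** Valiant (1976) constructs a circuit with $O(m\log m)$ binary gates that simulates any circuit with at most $m$ inputs and gates, once its control inputs are set. The setting is computable in polynomial time.

Insert copy gates so that all degrees are at most three, and let $\Gamma$ be the connected component of the output. Put $x_{v,p}=1$ exactly when $p$ is consistent with the gate $v$, with the control values, and with output one. Then $\mathcal Z_\Gamma(x)$ is the number of satisfying assignments, up to a known power of two. So it suffices to compute $\mathcal Z_\Gamma$ for one graph with $k\lesssim m\log(2m)$ vertices. By the condition on $m$, we may assume $k\le c'\Lambda/\log\ell$ with $c'$ as small as needed.

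**Step 2: the targets lie on a slightly bent subspace.** Let $G$ span the base coordinates, and let $Z$ be uniform on the points $\sigma\tau g_j\in[-1,1]^d$. Tensor-product Lagrange interpolation on the grid gives a polynomial map $h$ with $G^\top h=0$ and $h(\sigma\tau g_j)=\sigma s\chi_j$. For $\tau\ge\ell^{-5}$, on the polydisc of radius four,
$$\|h\|\le\sqrt5\,Ks\,\big(5/(\sigma\tau)\big)^{dN}\le s\,\ell^{CN}.$$
Thus Assumption 3.1 holds for $s\le s_0=\ell^{-C_1N}$, if $C_1$ is large.

Condition (5) now follows from $k(k^{1/d}+bT)\log\ell\lesssim c'\ell$. Lemma 5.3 gives the bound on $\mathsf C(m)$, and Assumption 3.4 gives the second claim. ∎

## B Proof of Theorem 4.1

The mixing measure of $\mathsf p^\pm_{s,\tau}$ has at most $128k$ atoms, all in the unit ball. Apply Lemma 5.3 with $s_0=\ell^{-3}$. It covers every graph with $k\le c\,(K\wedge\ell/(bT\log\ell))$ vertices. Step 1 of Appendix A.3 then gives $\mathsf C(m)\le(\ell\,\mathsf S_K)^C$ for all $m\le c\,(K\wedge\ell/(bT\log\ell))/\log\ell$. It remains to use Assumption 3.4. ∎

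## C Proofs of the results from Section 5

### C.1 Proof of Lemma 5.1

**Step 1: a truncated equation.** Put $\rho_1=(1+\bar\rho)/2$ and $a=(1-\rho_1)/8$. Let $\widehat\xi$ be $\xi$ conditioned on $\|\xi\|_\infty\le a\ell$. Its coordinates are independent and symmetric, with variance $\nu\in[1/2,1]$. For complex $|\rho|<\rho_1$, define $\widehat P$ as $P$ with $\widehat\xi$ in place of $\xi$.

Let $\mathcal B$ be the space of bounded holomorphic functions on $\{\|y\|_\infty<\ell\}$ that vanish at zero, with the supremum norm. The Schwarz lemma gives $|f(y)|\le\|f\|\,\|y\|_\infty/\ell$. Therefore
$$\|\widehat Pf-\widehat Pf(0)\|\le(\rho_1+4a)\|f\|,\qquad \rho_1+4a<1.\tag{9}$$
Put $\widehat\Phi f=\log\widehat Pe^f-\log\widehat Pe^f(0)$. Its derivative at a small $f$ differs from the operator in (9) by $O(\|f\|)$. So $\widehat\Phi$ is a strict contraction of a ball of constant radius at most one, and it fixes zero. Whenever $\log(F/F(0))$ is small enough in $\mathcal B$, the equation
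$$\widehat w=\log(F/F(0))-\widehat\Phi(-\widehat\Phi\widehat w)\tag{10}$$
has a unique solution in that ball. It is a uniform limit of iterates, and hence holomorphic in $\rho$ and in the parameters of $F$.

For complex $|s|,|\tau|<\ell^{-3}$, each atom $(\tau g_j,s\chi_j)$ has $\ell_1$-norm $O(\ell^{-2})$. Thus $\|\log(F/F(0))\|\lesssim1/\ell$. This defines $\widehat w^\pm_{s,\tau}$ and proves claim 1.

**Step 2: comparison with the exact solution.** Let $s,\tau$ be real and $0<\rho\le\bar\rho$. Let $f$ be $w$ or $-\Phi w$, normalized to vanish at zero. Lemma 3.2 and (6) give $|f(y)|\lesssim\ell^{-2}\|y\|_\infty$ whenever $\|\operatorname{Im}y\|_\infty\le\ell$. So $f$ lies in the ball from Step 1. By the Cauchy–Schwarz inequality, on the polydisc,
$$|Pe^f-\widehat Pe^f|\lesssim\mathbb P(\|\xi\|_\infty>a\ell)^{1/2}\le e^{-c\ell^2}.$$
Thus $w$ solves (10) up to an error $O(e^{-c\ell^2})$. The contraction property gives claim 2.

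**Step 3: parity.** At $\tau=0$,
$$\frac{F(y)}{F(0)}=\frac1B\sum_{v,p}\Big(\prod_{i\in I(v,p)}\cosh(sy_i)+\theta_v\prod_{i\in I(v,p)}\frac{\sinh(sy_i)}s\Big),\qquad\theta_v=t_vs^5 .$$
Treat $s$ and the $\theta_v$ as independent small complex parameters.

For an edge $e=vv'$, change the signs of $\eta_{e,0},\eta_{e,1},\theta_v,\theta_{v'}$. This preserves $F$ and commutes with $\widehat P$, so by uniqueness it preserves $\widehat w$. It also fixes $y(x)$. As $\Gamma$ is connected, the exponents of all $\theta_v$ have the same parity in each monomial of the Taylor series of $\widehat w(y(x))$.

The difference $\widehat w^+-\widehat w^-$ keeps only the monomials that are odd in $\theta_{v_1}$, and hence in every $\theta_v$. Its $s^{5k}$-coefficient is therefore twice the coefficient of $\prod_v\theta_v$ at $s=0$. At $s=0$ we have
$$F=1+\sum_v\theta_vH_v,\qquad H_v=\frac1B\sum_p\prod_{i\in I(v,p)}y_i .$$

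**Step 4: the form of the coefficient.** We compute modulo all $\theta_v^2$, and write $f_J$ for the coefficient of $\prod_{v\in J}\theta_v$. Changing the signs of $\theta_v$ and of one dummy of $v$ preserves $F$. So the normalizing constants in (10) are even in each $\theta_v$ and drop out. Equation (10) becomes
$$\mathsf a=\widehat P(F/\mathsf g),\qquad \mathsf g=\widehat P(1/\mathsf a),\qquad \widehat w=\log F-\log\mathsf g,$$
with $\mathsf a_\varnothing=\mathsf g_\varnothing=1$.

To *contract* an edge $e$ with both ends in $J$ means to replace $\eta_{e,i}\eta_{e,i'}$ by $\mathbb 1\{i=i'\}$. Let $\mathcal E_J$ be the span of the polynomials obtained from $\prod_{v\in J}H_v$ by contracting some of these edges. For disjoint sets, $\mathcal E_J\mathcal E_{J'}\subset\mathcal E_{J\cup J'}$.

The operator $\widehat P$ acts on each coordinate separately, by $y_i\mapsto\rho y_i$ and $y_i^2\mapsto\rho^2y_i^2+(1-\rho^2)\nu$. Hence it preserves $\mathcal E_J$. Every monomial in $\mathcal E_J$ contains
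$$r(J)=\sum_{v\in J}(5-\deg v)\ge2|J|$$
non-edge coordinates, each to the first power. So on $\mathcal E_J$ the operator $\widehat P$ is a polynomial in $\rho$ divisible by $\rho^{r(J)}$.

For $J\neq\varnothing$, write $(F/\mathsf g)_J=X_J-\mathsf g_J$ and $(1/\mathsf a)_J=Y_J-\mathsf a_J$. Here $Y_J$ is a linear combination of products $\prod\mathsf a_{J'}$ over non-trivial partitions of $J$. Similarly, $X_J$ is a combination of products $\prod\mathsf g_{J'}$ over such partitions, and of products $H_v\prod\mathsf g_{J'}$ over partitions of $J\setminus\{v\}$. Then
$$(1-\widehat P^2)\,\mathsf a_J=\widehat PX_J-\widehat P^2Y_J,\qquad \mathsf g_J=\widehat P(Y_J-\mathsf a_J).\tag{11}$$
All these functions are odd in a dummy coordinate. On such functions $\widehat P$ has norm less than one by (9), so $1-\widehat P^2$ is inverted by its Neumann series. Induction on $|J|$ gives $\mathsf a_J,\mathsf g_J\in\mathcal E_J$.

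If $\varnothing\ne J\ne\mathcal V$, some edge leaves $J$, so every element of $\mathcal E_J$ vanishes at $y(x)$. Among the polynomials spanning $\mathcal E_{\mathcal V}$, only the full contraction survives at $y(x)$, and it equals $B^{-k}\mathcal Z_\Gamma(x)$. Consequently
$$\widehat w_{\mathcal V}(y(x))=-\mathsf g_{\mathcal V}(y(x))=c_\Gamma(\rho)\,\mathcal Z_\Gamma(x),$$
where $c_\Gamma$ does not depend on $x$, is holomorphic for $|\rho|<\rho_1$, and is real for real $\rho$.

**Step 5: the coefficient is not identically zero.** In this step $O(\cdot)$ denotes the order of vanishing at $\rho=0$. By (11), $\mathsf a_{\{v\}}=\rho^5H_v/(1-\rho^{10})$. We claim that
$$\mathsf a_J=O(\rho^{5|J|+1})\ \ \text{for }|J|\ge2,\qquad \mathsf g_J=O(\rho^{7|J|})\ \ \text{for }|J|\ge1 .$$
Suppose that this holds for smaller sets. Then $X_J=O(\rho^{7|J|-7})$ and $Y_J=O(\rho^{5|J|})$. For $|J|\ge2$, (11) gives $\mathsf a_J=O(\rho^{9|J|-7})$, and $9|J|-7\ge5|J|+1$. The second equation in (11) gives the bound on $\mathsf g_J$ for all $|J|\ge1$.

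It follows that $(1/\mathsf a)_{\mathcal V}=(-1)^kk!\,\rho^{5k}\prod_vH_v+O(\rho^{5k+1})$ in $\mathcal E_{\mathcal V}$. Applying $\widehat P$, we obtain
$$c_\Gamma(\rho)=(-1)^{k+1}k!\,B^{-k}\nu^{|E|}\rho^{n_0}\,(1+O(\rho)),\qquad n_0=5k+r(\mathcal V)\le9k .$$
The leading coefficient has absolute value at least $e^{-Ck}$.

**Step 6: choice of the noise level.** Allowing only the all-zero patterns gives an $x$ with $\mathcal Z_\Gamma(x)=1$. Cauchy's inequality in $s$ then shows that $|c_\Gamma|\le\ell^{15k}$ for $|\rho|<\rho_1$. Apply Lemma D.1 to $c_\Gamma(\rho)/\rho^{n_0}$, with $n\asymp k\log\ell$, on the interval swept by $\rho$ as $\sigma$ runs over $[\sigma_1,\sigma_2]$. Its length and its left endpoint are both $\gtrsim e^{-bT}$. Hence some $\sigma$ gives $|c_\Gamma(\rho)|\ge\exp(-CkbT\log\ell)$. Claim 3 holds with $\mathsf c=2c_\Gamma(\rho)$. ∎

### C.2 Proof of Lemma 5.2

We work in the rescaled coordinates, where the target is $p=F\phi$ and the exact coupling is $\pi$.

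**Step 1: truncation.** Let $w'$ equal $\widetilde w$ on the centered ball of radius $\ell$ and $-\infty$ outside. Let $\pi'$ and $p'$ be its coupling and terminal density. Passing from $\widetilde w$ to $w'$ conditions each transition law on the ball. The target gives mass at most $\varepsilon$ to the complement of the ball, so Pinsker's inequality yields $\mathrm{TV}(p,p')\le3\sqrt\varepsilon$. For a maximal coupling $Y\sim p$, $Y'\sim p'$, the Cauchy–Schwarz inequality gives $\mathbb E\|Y-Y'\|^2\lesssim\ell^2\varepsilon^{1/4}$.

**Step 2: conditional laws.** This step is the coupling argument of Chiarini et al. (2024). The law of the initial point given the terminal one is
$$\pi_y(dx)=e^{\lambda\langle x,y\rangle-\alpha(x)-\beta(y)}\phi(x)\,dx,\qquad \alpha(x)=\log\int e^{\lambda\langle x,y\rangle+w(y)-\frac{\|y\|^2}{2(1-\rho^2)}}\,dy,$$
where $\beta$ is the normalizer. Moreover,
$$\log p(y)=w(y)-\frac{\|y\|^2}{2(1-\rho^2)}+\beta(y).\tag{12}$$
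The same formulas hold with primes. Since $\alpha$ is convex, the Brascamp–Lieb inequality gives $\nabla^2\beta=\lambda^2\operatorname{Cov}(\pi_y)\preceq\lambda^2I_D$, as in Chewi and Pooladian (2023). Hence $\mathrm{KL}(\pi_y,\pi_{y'})\le\lambda^2\|y-y'\|^2/2$.

The function $\log(\pi'_y/\pi_y)$ is a sum of a $\phi$-integrable function of $x$ and a $p'$-integrable function of $y$. It therefore has the same integral under all couplings $\mu$ of $\phi$ and $p'$. For every such $\mu$, this gives
$$\mathbb E\,\mathrm{KL}(\pi'_{Y'},\pi_{Y'})\le\mathbb E\,\mathrm{KL}(\mu_{Y'},\pi_{Y'}).$$
Given $(Y,Y')$, draw $X\sim\pi_Y$, and let $\mu$ be the law of $(X,Y')$. By convexity,
$$\mathbb E\,\mathrm{KL}(\pi'_{Y'},\pi_{Y'})\le\mathbb E\,\mathrm{KL}(\pi_Y,\pi_{Y'})\lesssim\ell^2\varepsilon^{1/4}.$$

**Step 3: from one point to the cube.** Both couplings have first marginal $\phi$, and $\mathbb Ee^{\|\xi\|^2/4}=2^{D/2}$. By Markov's inequality and the bound on $\mathrm{TV}(p,p')$, there is a point $y_0$ with
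$$\|y_0\|^2\lesssim D,\qquad\mathrm{KL}(\pi'_{y_0},\pi_{y_0})\le\varepsilon^{1/5},\qquad\int e^{\|x\|^2/4}\,d(\pi_{y_0}+\pi'_{y_0})\le e^{CD}.$$
For $y\in[-2,2]^D$, put $f(x)=e^{\lambda\langle x,y-y_0\rangle}$. Then $e^{\beta(y)-\beta(y_0)}=\int f\,d\pi_{y_0}$, and likewise with primes. The integrals of $f^2$ and $f^{-2}$ under both laws are at most $e^{CD}$. So the two integrals of $f$ are at least $e^{-CD}$. By the Cauchy–Schwarz and Pinsker inequalities, they differ by at most $e^{CD}\varepsilon^{1/20}$. Thus $\beta-\beta'$ is within $e^{CD}\varepsilon^{1/20}$ of a constant on the cube.

Finally, $p\ge e^{-CD}$ on the cube. Hence $|\log(p'/p)|\le\varepsilon^{1/4}$ there, outside a set of measure at most $e^{CD}\varepsilon^{1/4}$. The claim follows from (12) and $D=o(\ell)$. ∎

### C.3 Proof of Lemma 5.3

If $c$ is small, (5) implies $D\log\ell\le\ell/1000$, so Lemmata 5.1 and 5.2 apply. Take $\sigma$ and $\mathsf c$ from Lemma 5.1. Put $n=\lfloor\ell/200\rfloor$ and consider the $2n^2$ targets $\mathsf p^\pm_{s,\tau}$ with
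$$s=e^{-6}s_0\,i/n,\qquad\tau=e^{-6}\ell^{-3}j/n,\qquad1\le i,j\le n .$$
All of them have $\tau\ge\ell^{-5}$. For each, take an approximation of complexity at most $S$, pass to its reduced log-potential, and subtract the constant from Lemma 5.2. Call the result $\widetilde w^\pm_{s,\tau}$. None of these choices depends on $x$.

**Step 1: one shift for all inputs.** Let $u$ be uniform on $[0,1]^D$. The point $y(x)+\tau u$ lies in $[-2,2]^D$ and has density at most $\ell^{5D}$. The probability that it falls in the exceptional set of Lemma 5.2, for some target and some Boolean $x$, is at most $2n^22^{B}\ell^{5D}\varepsilon^{1/30}<1$. Fix $u$ for which this never happens. Then, for all these targets and all $x$,
$$\big|(\widetilde w^\pm_{s,\tau}-\widehat w^\pm_{s,\tau})(y(x)+\tau u)\big|\le\varepsilon^{1/30}+\varepsilon\le2e^{-6n}.$$

**Step 2: extracting the count.** Apply Lemma D.2 to $\widehat w^\pm_{s,\tau}(y(x)+\tau u)$ as a function of $(s/s_0,\ell^3\tau)$, and use claim 3 of Lemma 5.1. We obtain a fixed linear combination of the values $\widetilde w^\pm_{s,\tau}(y(x)+\tau u)$ that differs from $\mathcal Z_\Gamma(x)$ by at most
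$$10\,|\mathsf c|^{-1}(e^6/s_0)^{5k}e^{-n}.$$
By (5), this is less than $1/4$, and the coefficients of the combination are at most $e^{C\ell}$ in absolute value.

**Step 3: a Boolean circuit.** The combination is computed from $x$ by $(\ell S)^{O(1)}$ additions, multiplications and ReLU gates. All constants and intermediate values are bounded by $\exp((\ell S)^{O(1)})$. This includes the constants from Lemma 5.2, since each is within one of $\widetilde w-w$ at some point of the cube. Each operation magnifies errors by at most a factor of the same order. So fixed-point arithmetic with $(\ell S)^{O(1)}$ bits and hard-wired constants changes the output by less than $1/4$. Rounding to the nearest integer gives $\mathcal Z_\Gamma(x)$. ∎

## D Auxiliary results

Both facts below are standard, and we include short proofs.

**Lemma D.1.** *Let $f$ be holomorphic for $|z|<\rho_1$, with $|f|\le e^n$ and $|f(0)|\ge e^{-n}$, where $n\ge1$. Then every interval $I\subset[0,\bar\rho]$ satisfies $\max_I|f|\ge(|I|/8)^{Cn}$.*

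*Proof.* By Jensen's formula, $f$ has $j\lesssim n$ zeros $z_i$ in the disc of radius $(\bar\rho+\rho_1)/2$. Divide $f$ by their Blaschke product for this disc. The quotient $g$ has no zeros there and obeys the same two bounds. Harnack's inequality for $n-\log|g|$ gives $|g|\ge e^{-Cn}$ on $I$. Each Blaschke factor has modulus at least $|z-z_i|/2$. By Chebyshev's theorem, a monic polynomial of degree $j$ reaches modulus $(|I|/4)^j$ on $I$. ∎

**Lemma D.2.** *Let $f$ be holomorphic and bounded by one on the unit bidisc, and let $q<n$. Suppose that its values at the points $e^{-6}(i/n,j/n)$, $1\le i,j\le n$, are known within $2e^{-6n}$. Then a fixed linear combination of these values, with total absolute weight at most $e^{6q+5n}$, gives the Taylor coefficient of $z_1^qz_2^0$ within $5e^{6q-n}$.*

*Proof.* At these points, $f$ is within $3e^{-6n}$ of its Taylor polynomial of degree less than $n$ in each variable. Interpolation recovers that polynomial exactly from its own values. The absolute values of all coefficients of all Lagrange basis polynomials for the nodes $1/n,\dots,n/n$ sum to at most
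$$\sum_{i=1}^n\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}\le(4e)^n .$$
In two variables the total is at most $(4e)^{2n}\le e^{5n}$. Rescaling the nodes by $e^{-6}$ multiplies the weights for $z_1^qz_2^0$ by $e^{6q}$. ∎
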